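# Separating Parameter-Free Optimization from Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the distance to the optimum is known only up to a factor $\rho$. Carmon and Hinder showed that stochastic convex optimization then loses only a doubly logarithmic factor with high probability, whereas regret bounds lose $\sqrt{\log\rho}$. The known regret lower bounds, however, allow no failure probability, and in expectation optimization also loses $\sqrt{\log\rho}$. We determine what regret costs when a randomized learner, observing one subgradient per round, may fail with probability $\delta$. On fixed loss sequences the price is $\Theta(\sqrt{\log\rho})$ for every constant $\delta<1$. On i.i.d. losses, for small constant $\delta$, it is $\Theta(\sqrt{\log\rho/\log\log\rho})$, and we find its tight dependence on $\delta$. We also show that a doubly logarithmic price for optimization forces a nearly polynomial price for the cumulative optimality gap. The main tool is a family of losses for which the learner's loss is essentially the log-likelihood ratio of its observations.

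## 1 Introduction

Parameter-free methods aim to match tuned stochastic gradient descent (SGD) without knowing the distance $d_0$ from the initial point to the optimum. With $T$ subgradients of norm at most $L$, tuned SGD has regret $O(Ld_0\sqrt T)$ and optimization error $O(Ld_0/\sqrt T)$. If we know only that $d_0\in[r,\rho r]$, these bounds grow by a factor that we call the *price*. For worst-case regret in online convex optimization (OCO), the price is $\Theta(\sqrt{\log\rho})$ [3, 4, 5]. For stochastic convex optimization (SCO), Carmon and Hinder [1] obtained a high-probability price polynomial in $\log\log(\rho T)$. They identified the resulting separation between SCO and OCO as a main reason for interest in their result.

This comparison changes two things at once: it replaces regret by optimization error, and it permits failure with probability $\delta$. The second change is essential, since the same authors later proved that the price for *expected* error is $\Omega(\sqrt{\log\rho})$ [2].

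Permitting failure also defeats the classical regret lower bounds, which use the losses $\pm x$ on $\mathbb R$. Against these losses, play $\pm2^{t-1}\rho rT$ with a fresh random sign until the first negative loss, and play $0$ afterwards. With probability $1-2^{-T}$, the regret against every $|u|\le\rho r$ is nonpositive. Existing results therefore leave a basic question open: with the same oracle and the same confidence, is parameter-free optimization easier than regret minimization?

We show that it is, and we determine the price of regret up to constant factors. The table gives the *squared* price. The cumulative gap is $\sum_t(f(x_t)-f(x_\star))$, the quantity through which online-to-batch conversion bounds the error.

| Criterion | Losses | Squared price with probability $1-\delta$ | Source |
|---|---|---|---|
| Regret | fixed sequence | $\Theta(\log\rho)$ for every fixed $\delta<1$ | Theorem 1 |
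| Regret | i.i.d. | $\Theta\big(\log\rho\cdot\min\{1,\frac{\log(1/\delta)}{\log\log\rho}\}\big)$ | Theorem 2 |
| Cumulative gap | i.i.d. | $\Theta\big(\log\rho\cdot\frac{\log(1/\delta)}{\log\log\rho}\big)$ | Theorem 2 |
| Error of the output | i.i.d. | $(\log\log\rho)^{1+o(1)}$ for small fixed $\delta$ | [2] and Theorem 3; cf. [1] |

At constant confidence there are thus three distinct rates. Against a fixed sequence, the logarithm persists even for a learner that needs to succeed only one time in a thousand. For i.i.d. losses, a restarted version of SGD beats the $\sqrt{\log\rho}$ barrier in every dimension, but only by a factor $\sqrt{\log\log\rho}$. The price of optimization is exponentially smaller than both.

These goals also conflict. Any method whose output has price $\mathrm{poly}(\log\log\rho)$ has price at least $\rho^{1/\mathrm{poly}(\log\log\rho)}$ for its cumulative gap (Theorem 3). The bisection in [1] tries step sizes that are far too large, and our result shows that such costly experiments are necessary.

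Our main technical idea applies to absolute losses with Laplace-distributed targets. There the learner's loss, divided by the scale of the targets, is essentially the log-likelihood ratio for detecting that scale. A learner that finds the scale must therefore have lost, and by shrinking the scale over time we prevent it from recovering.

**Paper organization.** The rest of this section covers related work and notation. Section 2 proves the likelihood-ratio identity. Sections 3 and 4 treat fixed sequences and i.i.d. losses. Section 5 gives the trade-off between error and cumulative gap.

### 1.1 Additional related work

**Lower bounds for parameter-free methods.** The regret lower bounds of [3, 4, 8] concern deterministic or expected regret. The closest high-probability result is the $\Omega(\sqrt{\log\log\rho})$ bound of [2], proved through noisy binary search [14]. It applies to the cumulative gap, and to our knowledge it was the best lower bound for that quantity. Lemma 7 uses the same kind of biased coins, with a change-of-measure argument familiar from bandits [15]. Other work studies unknown gradient bounds [2, 17, 18] and unrestricted access to sample functions [16].

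**High-probability upper bounds.** Zhang and Cutkosky [9] give high-probability parameter-free regret bounds, and DoG [10] has related guarantees. Both lose at least $\sqrt{\log\rho}$. Algorithm 1 uses the distance-traveled inequality of [1, Lemma 1] and geometric restarts, as in [3, 11]. Its improvement comes from a large ratio between radii and a matching schedule of run lengths.

**Regret versus final error.** Hazan and Kale [12] separate the two for strongly convex losses, and Bubeck, Munos and Stoltz [13] prove a trade-off between them for bandits. The link between wealth and likelihood ratios is classical and underlies coin betting [7]. We use it to construct hard instances.

### 1.2 Problem setup and notation

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. We normalize the initial point to $0\in\mathcal X$ and set $L=1$. In round $t\le T$, a randomized learner plays $x_t\in\mathcal X$ and observes one subgradient $g_t\in\partial\ell_t(x_t)$ of a convex loss, with $\|g_t\|\le1$. We consider two models.

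* **Fixed sequence.** The losses are chosen before the learner's random seed, and $x_\star$ minimizes $\sum_t\ell_t$.
* **I.i.d.** The losses are i.i.d. with mean $f$, and $x_\star$ minimizes $f$. The learner may also output a point $\hat x$.

An instance is admissible if $d_0=\|x_\star\|\in[r,\rho r]$. The learner knows $T,r,\rho$ and $\delta$. It has *price* $K\ge1$ for a quantity if, on every admissible instance, that quantity is at most $Kd_0\sqrt T$ with probability at least $1-\delta$. The quantities of interest are
$$
\underbrace{\sum_{t\le T}\big(\ell_t(x_t)-\ell_t(x_\star)\big)}_{\text{regret}},\qquad
\underbrace{\sum_{t\le T}\big(f(x_t)-f(x_\star)\big)}_{\text{cumulative gap}},\qquad
\underbrace{T\big(f(\hat x)-f(x_\star)\big)}_{\text{scaled error}}.
$$
We write $K_{\rm seq}$ and $K_{\rm iid}$ for the optimal prices of regret in the two models, and $K_{\rm gap}$ for that of the cumulative gap. Each is a worst case over $d$ and $\mathcal X$. All our lower bounds hold for $\mathcal X=\mathbb R$.

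We use one external optimization result. For each $\varepsilon>0$ there is a deterministic learner such that, for all loss sequences and all $u\in\mathcal X$,
$$
\sum_{t\le T}\big(\ell_t(x_t)-\ell_t(u)\big)=O\Big(\varepsilon+\|u\|\sqrt{T\log\big(2+\|u\|\sqrt T/\varepsilon\big)}\Big).\tag{1}
$$
This is due to McMahan and Orabona [5] for $\mathbb R^d$, and extends to $\mathcal X$ by the reduction in [6].

**Additional notational conventions.** Logarithms are natural unless marked otherwise. We assume throughout that $\rho$ exceeds a sufficiently large absolute constant. Constants in $O,\Omega,\Theta$ are absolute unless subscripted.

## 2 A likelihood-ratio identity for the learner's loss

For $\mu\in[0,1/2]$, consider the asymmetric Laplace density
$$
\pi_\mu(z)=\tfrac12(1-\mu^2)e^{-|z|+\mu z}.
$$
It is bounded by $1/2$, and the sign of a draw has mean $\mu$. Fix a scale $H>0$, draw $z\sim\pi_\mu$, and let the loss be $|x-a|$ with target $a=Hz$. For a play $x$, define
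$$
y=\frac xH,\qquad \xi=\frac{a-x}{H},\qquad s=\operatorname{sign}\xi,\qquad \gamma=|a|-|x-a|.
$$
The observed subgradient is $-s$. We call $\xi$ the *residual* and $\gamma$ the *gain* over playing $0$. Finally, let
$$
\psi(y)=|y|/2-\log(1+|y|/2)\ge0 .
$$

**Lemma 1.** *For every fixed $x$:*

1. *$\gamma=\phi(H)$, where $\phi(h)=sx+2(|x|-h|\xi|)_+\mathbf 1\{sx<0\}$.*
2. *The density of $\xi$ is $\pi_\mu(\xi)\exp(\mu y-\gamma/H)$.*
3. *$\mathbb E e^{\gamma/(2H)}\le\exp(\mu|y|-\psi(y))$.*
4. *If $x\ge0$, then $\mathbb E\gamma\ge x(\mu-y/2)$.*

*Proof.* We have $\gamma/H=|\xi+y|-|\xi|$. This gives part 1 by checking signs. It also gives part 2, since $\xi$ has density $\pi_\mu(\xi+y)$.

For part 3, let $z'$ be the projection of $z$ onto the interval with endpoints $0$ and $y$. Then $\frac12(|z|+|z-y|)=\frac12|y|+|z-z'|$ and $\mu z\le\mu|y|+\mu(z-z')$. Hence
$$
\mathbb Ee^{\gamma/(2H)}=\frac{1-\mu^2}{2}\int e^{-(|z|+|z-y|)/2+\mu z}\,dz\le e^{\mu|y|-|y|/2}\Big(1+\frac{|y|}2\Big).
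$$
For part 4, write $\gamma/H=\int_0^y\operatorname{sign}(z-w)\,dw$ and use $\mathbb E\operatorname{sign}(z-w)\ge\mu-w$. ∎

Part 2 is the key identity. Up to the drift $\mu y$, the log-likelihood ratio of scale $H$ against an infinite scale is the normalized loss $-\gamma/H$. Part 3 says that a learner is unlikely to come out ahead if its *exposure* $\sum_t\psi(y_t)$ is large. We need two elementary facts about exposure.

**Lemma 2.** *If $\theta>0$ and $4\mu\le\theta$, then $\mu|y|\le\theta\psi(y)+4\mu^2/\theta$. If $\sum_t\psi(y_t)\le\Psi_*$ and $\Psi_*\ge1$, then $\sum_ty_t^2\le32\Psi_*^2$.*

*Proof.* With $c=2\mu/\theta\le1/2$, the first claim follows from
$$
\max_{w\ge0}\{cw-w+\log(1+w)\}=-c-\log(1-c)\le c^2.
$$
For the second, $w-\log(1+w)\ge w^2/(2+2w)$ gives $y^2\le(8+4|y|)\psi(y)$. Thus $|y_t|\le6\Psi_*$, and so $y_t^2\le32\Psi_*\psi(y_t)$. ∎

## 3 Analysis for fixed loss sequences

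Suppose a learner has price $K$ for regret with success probability $p=1-\delta$. We construct about $\log\rho$ distributions over loss sequences, called *worlds*, and compare them with one reference law. For constant $p$, the comparison shows that the learner can succeed in only $O(K^2)$ worlds.

### 3.1 The hard sequences

Fix $\theta\in(0,1/2]$ and set
$$
n=\Big\lfloor\frac{T-1}2\Big\rfloor\ge\frac T4,\qquad \omega=\log\frac4p,\qquad \mu=\frac{8(K+\sqrt\omega)}{\sqrt n}.
$$
Assume for now that $\mu\le\theta/4$. Split the first $n$ rounds into consecutive blocks $I_1,\dots,I_\kappa$ of length $\lfloor1/\mu^2\rfloor$, the last possibly shorter. Then $\kappa\le3\mu^2n$.

For $i=0,\dots,\lfloor\log_2\rho\rfloor$, world $i$ has comparator $u=2^ir$ and scales
$$
H_b=2^{\kappa-b}u/\mu .
$$
Its losses are $\ell_t(x)=|x-a_t|$. For $t\in I_b$ we take $a_t=H_bz_t$, with independent $z_t\sim\pi_\mu$. For $t>n$ we take $a_t=u$.

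More than half the targets equal $u$, so $x_\star=u$. All targets are drawn in advance, so the learner succeeds with probability at least $p$ in every world.

We describe the first $n$ rounds by the seed and the residuals $\xi_1,\dots,\xi_n$. Let $Q_i$ be their law in world $i$. Let $P$ be the reference law under which the residuals are i.i.d. from $\pi_\mu$, independently of the seed. Let $\mathcal F_b$ be generated by the seed and the residuals through block $b$.

On this sample space, the plays $x_t$, the signs $s_t$ and the functions $\phi_t$ of Lemma 1 **do not depend on $i$**. The following quantities do, although we suppress the index. For $t\in I_b$, let
$$
y_t=\frac{x_t}{H_b},\qquad \gamma_t=\phi_t(H_b),\qquad \hat\gamma_t=\frac{\gamma_t}{H_b},\qquad \Gamma_b=\sum_{t\in I_b}\hat\gamma_t .
$$
Let $G$ be the event $\sum_{t\le n}\gamma_t>H_\kappa$.

**Lemma 3.** *For every $i$, $Q_i(G)\ge3p/4$.*

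*Proof.* Since $u/H_b\le\mu$, Lemma 1(4) shows that $u$ has mean gain at least $\mu u/2$ per round. Its gains lie in $[-u,u]$. By Hoeffding's inequality, their sum is at least $\mu un/2-u\sqrt{2n\omega}$, except with probability $p/4$.

Rounds after $n$ contribute nonnegative regret. Thus, on success, the regret in the first $n$ rounds is at most $Ku\sqrt T\le2Ku\sqrt n$. When both events hold,
$$
\sum_{t\le n}\gamma_t\ge\mu un/4=\mu^2nH_\kappa/4>H_\kappa.\qquad∎
$$

### 3.2 Levels and crossings

We next define the scale that the learner has reached, in a way that is common to all worlds. The *level* $\lambda_b$ is the smallest $h\ge0$ satisfying
$$
\sum_{t\in I_1\cup\dots\cup I_b}\phi_t(h)\le h
\qquad\text{and}\qquad
\max_{b'\le b}\sum_{t\in I_{b'}}(2\mu|x_t|-s_tx_t)\le h.\tag{2}
$$
Each $\phi_t$ is continuous and nonincreasing, so (2) holds exactly for $h\ge\lambda_b$. Set $\lambda_0=0$.

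The *crossing block* of world $i$ is $\beta=\min\{b:\lambda_b>H_b\}$, with $\beta=\infty$ if there is none. It is a stopping time for $(\mathcal F_b)$.

**Lemma 4.** *We have $G\subseteq\{\beta<\infty\}$. On the event $\{\beta=b\}$,*
$$
\sum_{t\text{ before }I_b}(2\mu|y_t|-\hat\gamma_t)\le2
\qquad\text{and}\qquad
Q_i(G\mid\mathcal F_b)\le e^{10+\Gamma_b}.\tag{3}
$$

*Proof.* The scales decrease, so whenever $\lambda_b\le H_b$, the gain through block $b$ is at most $\sum\phi_t(H_b)\le H_b$. Taking $b=\kappa$ proves the inclusion.

If $\beta=b$, then $\lambda_{b-1}\le2H_b$. By $\gamma_t\ge s_tx_t$ and (2), the sum in (3) is at most $\sum_{b'<b}2H_b/H_{b'}\le2$.

For the last claim, consider a round $t\in I_{b+k}$ with $k\ge1$. Lemma 1(3) and Lemma 2 (with parameter $1$) bound the conditional mean of $e^{\hat\gamma_t/2}$ by $e^{4\mu^2}$. By Jensen's inequality, the conditional mean of $e^{\gamma_t/H_b}$ is at most $\exp(4\mu^2\,2^{1-k})$. Each block has at most $1/\mu^2$ rounds, so
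$$
\mathbb E_{Q_i}\Big[\exp\Big(\sum_{t\text{ after }I_b}\gamma_t/H_b\Big)\Bigm|\mathcal F_b\Big]\le e^8.
$$
The gain before block $b$ is at most $2H_b$. Therefore $G$ requires the exponent above to be at least $-2-\Gamma_b$, and Markov's inequality finishes the proof. ∎

Let $\Psi$ be the sum of $\psi(y_t)$ over all rounds through block $\beta$. Define
$$
\Psi_*=28+2\omega,\qquad A_i=\{\beta<\infty,\ \Psi\le\Psi_*\}.
$$
Thus $A_i$ is the event that the learner crosses with little exposure. Success in world $i$ forces this event to be reasonably likely even under the reference law.

**Lemma 5.** *For every $i$,*
$$
P(A_i)\ge q:=\tfrac p2\,e^{-12-4/\theta-\theta\Psi_*}=\Theta_\theta(p^{1+2\theta}).
$$

*Proof.* By Lemma 1(3),
$$
Z_t=\exp\sum_{t'\le t}\big(\hat\gamma_{t'}/2-\mu|y_{t'}|+\psi(y_{t'})\big)
$$
is a $Q_i$-supermartingale. Lemma 2 with parameter $1/2$ gives $\mu\sum_{I_\beta}|y_t|\le\Psi/2+8$. Together with (3), this shows that at the end of block $\beta$,
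$$
Z_t\ge\exp(-9+\Gamma_\beta/2+\Psi/2).
$$
A probability is at most its square root, so (3) also gives $Q_i(G\mid\mathcal F_\beta)\le e^{5+\Gamma_\beta/2}$. Optional stopping now yields
$$
Q_i(G,\ \Psi>\Psi_*)\le e^{14-\Psi_*/2}=p/4.
$$
By Lemma 3, $Q_i(G\cap A_i)\ge p/2$.

Next we change measure at the end of block $\beta$. By Lemma 1(2), (3) and Lemma 2, on $A_i$ we have
$$
\frac{dQ_i}{dP}\Big|_{\mathcal F_\beta}=\exp\sum_{t\text{ through }I_\beta}(\mu y_t-\hat\gamma_t)\le\exp\big(2+\theta\Psi_*+4/\theta-\Gamma_\beta\big).
$$
When we multiply by $Q_i(G\mid\mathcal F_\beta)\le e^{10+\Gamma_\beta}$, the gain $\Gamma_\beta$ cancels. Hence $Q_i(G\cap A_i)\le e^{12+4/\theta+\theta\Psi_*}P(A_i)$. ∎

On the other hand, a learner with little exposure rarely gets far above the scale it crosses.

**Lemma 6.** *Let $V=32\Psi_*^2$. For every $i$ and $M\ge1$, $P(A_i,\ \lambda_\beta>MH_\beta)\le V/M$.*

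*Proof.* Let $\tilde y_t=y_t\mathbf 1\{\sum_{t'\le t}\psi(y_{t'})\le\Psi_*\}$. This sequence is predictable, and $\sum_t\tilde y_t^2\le V$ by Lemma 2. Define
$$
S_t=\sum_{t'\le t}(s_{t'}-\mu)\tilde y_{t'},\qquad
e_t=2(|\tilde y_t|-|\xi_t|)_+\mathbf 1\{s_t\tilde y_t<0\},\qquad
Y=2\max_t|S_t|+\sum_te_t.
$$
Under $P$, the process $S_t$ is a martingale. The conditional mean of $e_t$ is at most $\tilde y_t^2/2$, since $\pi_\mu\le1/2$. Doob's inequality gives $\mathbb E_PY\le4\sqrt V+V/2$.

On $A_i$, we have $\tilde y_t=y_t$ through block $\beta$. Cauchy–Schwarz gives $\mu\sum_{I_\beta}|y_t|\le\sqrt V$. By Lemma 1(1),
$$
\Gamma_\beta\le Y+\sqrt V\qquad\text{and}\qquad\sum_{t\in I_\beta}(2\mu|y_t|-s_ty_t)\le Y+3\sqrt V.
$$
Recall that $\lambda_{\beta-1}\le2H_\beta$ and that each $\phi_t$ is nonincreasing. It follows that $h=(2+Y+3\sqrt V)H_\beta$ satisfies (2) for $b=\beta$. Since $\Psi_*\ge30$, we have $\mathbb E_P[2+Y+3\sqrt V]\le V$. Apply Markov's inequality. ∎

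### 3.3 The price of regret for fixed sequences

**Theorem 1.** *Let $T\ge\log\rho$, $\delta\in[0,1)$ and $p=1-\delta$. For every $\alpha>0$,*
$$
\Omega_\alpha\big(p^{1+\alpha}\log\rho\big)\le K_{\rm seq}^2\le O(1+p\log\rho).
$$
*The lower bound holds for one-dimensional absolute losses.*

*Proof.* Take $\theta=\min\{\alpha/3,1/2\}$, and first suppose $\mu\le\theta/4$. With $M=2V/q$, Lemmas 5 and 6 show that, for each $i$,
$$
P\big(\exists b\le\kappa:\ H_b<\lambda_b\le MH_b\big)\ge q/2.
$$
The level $\lambda_b$ does not depend on $i$, while $H_b$ doubles with each increment of $i$. On every sample path, therefore, at most $\kappa\lceil\log_2M\rceil$ of these events occur. Summing over $i$ gives
$$
\tfrac q2\log_2\rho\le\kappa\lceil\log_2M\rceil=O_\theta(\mu^2n\,\omega).
$$
Thus $\mu^2n=\Omega_\theta(p^{1+2\theta}\omega^{-1}\log\rho)$. If instead $\mu>\theta/4$, the same bound follows from $n\ge\frac14\log\rho$. Finally, $\mu^2n\le256K^2\omega$ and $\omega^2=O_\theta(p^{-\theta})$, which gives the lower bound.

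For the upper bound, let $m=\lfloor1/p\rfloor$. Draw $j$ uniformly from $\{0,\dots,m-1\}$ and use (1) with $\varepsilon=r\rho^{j/m}\sqrt T$. With probability at least $p$, we have $d_0\in[r\rho^{j/m},r\rho^{(j+1)/m}]$. The regret is then $O(d_0\sqrt{T(1+p\log\rho)})$. ∎

Up to a factor $O_\alpha(p^{-\alpha})$, the best use of randomization is therefore to guess a range for $d_0$ and run a deterministic learner.

## 4 Analysis for i.i.d. losses

The hard losses of Section 3 are independent, but their scale changes with time. We now show that identically distributed losses are strictly easier, and determine by how much.

### 4.1 An algorithm with large jumps in radius

**Algorithm 1:** $\textsf{Climb}(R_{\rm lo},R_{\rm hi},N,B,\delta)$

> Set $R_k=R_{\rm lo}(R_{\rm hi}/R_{\rm lo})^{k/N}$, $\;T_j=2^j\lceil B/N\rceil$ and $\Lambda_j=\log(2^{j+2}/\delta)$.
>
> For stages $k=1,\dots,N$, perform runs $j=0,1,2,\dots$ as follows.
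>
> 1. Run projected SGD from $0$ for $T_j$ steps with step size $\eta=R_k/(8\sqrt{T_j\Lambda_j})$.
> 2. If a step produces an iterate of norm greater than $R_k$, *exit* stage $k$ at once, without querying that iterate.
>
> Halt immediately after the $B$th query, or upon exiting stage $N$.

A stage whose radius is too small costs roughly $d_0$ times the square root of its duration. Such stages cost about $d_0\sqrt{NB}$ in total. With high probability, at most one stage has a radius that is too large. We can therefore afford a ratio of order $\sqrt N$ between consecutive radii, which reduces the number of stages.

**Proposition 1.** *Let $N\le B$, and let $R_{\rm fin}$ be the radius of the stage in which Algorithm 1 halts. With probability at least $1-\delta$, every exited stage has $R_k<4d_0$, and both $\sum_t\langle g_t,x_t-x_\star\rangle$ and the cumulative gap are at most*
$$
O\Big((d_0\sqrt N+R_{\rm fin})\sqrt{B\log(4/\delta)}\Big).
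$$

The proof is in Appendix A.1. It applies to any unbiased subgradient oracle with $\|g_t\|\le1$.

### 4.2 The cost of not overshooting

For $R>0$ and $\mu\le1/2$, let $P_R$ be the law of the seed and the signs $s_t=-g_t\in\{\pm1\}$ when
$$
\mathbb E[s_t\mid\text{past}]=\begin{cases}\mu&x_t\le R,\\-\mu&x_t>R.\end{cases}
$$
This is a subgradient oracle for $f_R(x)=\mu|x-R|$. It arises from the i.i.d. loss that equals $|x-R|$ with probability $\mu$, and otherwise equals $\pm x$ with a fair sign.

Bisection can skip most candidate scales. The next lemma shows that a learner that rarely overshoots must test them all.

**Lemma 7.** *Let $\delta\le1/8$, $\Lambda=\log(1/\delta)$ and $0<R_0<\dots<R_N$. Suppose $E_0,\dots,E_N$ are disjoint events, determined by the seed and signs, with $P_{R_j}(E_j)\ge1-\delta$. Suppose also that on $E_j$, for $j<N$, at most $\Lambda/(12\mu^2)$ queries exceed $R_{j+1}$. Then $\mu^2T\ge N\Lambda/12$.*

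*Proof.* Fix $j<N$. Stop the interaction, before the feedback is revealed, when the number of queries above $R_{j+1}$ first exceeds $\Lambda/(12\mu^2)$. The stopped transcript determines $E_j$, because no stop occurs on that event.

We have $P_{R_N}(E_j)\le\delta$. By data processing, the KL divergence of the stopped laws, with $P_{R_N}$ as first argument and $P_{R_j}$ as second, is at least
$$
(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac\Lambda2 .
$$
Only queries in $(R_j,R_N]$ contribute to this divergence, each by $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$. If $n_j$ counts the queries in $(R_j,R_{j+1}]$, the chain rule gives
$$
\Lambda/2\le3\mu^2\,\mathbb E_{P_{R_N}}n_j+\Lambda/4.
$$
Sum over $j$ and use $\sum_jn_j\le T$. ∎

A small cumulative gap limits overshooting directly.

**Proposition 2.** *Let $\delta\le1/8$, $\Lambda=\log(1/\delta)$ and $A\le\sqrt T/8$. Suppose that on every admissible i.i.d. instance, with probability at least $1-\delta$, a learner has both scaled error at most $Ad_0\sqrt T$ and cumulative gap at most $Kd_0\sqrt T$. Then*
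$$
A^2\ge\frac{\Lambda}{192}\left\lfloor\frac{\log\rho}{\log(2+48AK/\Lambda)}\right\rfloor.
$$

*Proof.* Take $\mu=4A/\sqrt T$, $M=2+48AK/\Lambda$ and $R_j=rM^j$ for $0\le j\le\lfloor\log_M\rho\rfloor$. Let $E_j$ be the event that both guarantees hold for $f_{R_j}$.

On $E_j$ we have $|\hat x-R_j|\le R_j/4$, so these events are disjoint. Also, on $E_j$ the number of queries above $MR_j$ is at most $K\sqrt T/(\mu(M-1))\le\Lambda/(12\mu^2)$. Apply Lemma 7. ∎

Small regret does not limit overshooting on these instances, since a large bet may win. We remove this possibility by replacing the linear noise with Laplace targets. Lemma 1 then transfers the learner's behavior back to $P_R$.

**Lemma 8.** *Suppose a learner has price $K$ for i.i.d. regret, with $\delta\le1/64$. Let $\nu=8(K+\sqrt{\log(1/\delta)})$, and assume $\mu=\nu/\sqrt T\le1/2$. Then for every $R\in[r,\rho r]$,*
$$
P_R\bigg(\frac{\sqrt\delta}{8}R<\Big(\frac1T\sum_tx_t^2\Big)^{1/2}\le\frac{6\nu}{\delta^2}R\bigg)\ge1-8\delta.
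$$

The proof is in Appendix A.2.

### 4.3 Tight rates for i.i.d. losses

**Theorem 2.** *Let $0<\delta\le1/64$. If $T\ge\log\rho$, then*
$$
K_{\rm iid}^2=\Theta\left(\log\rho\cdot\min\Big\{1,\frac{\log(1/\delta)}{\log\log\rho}\Big\}\right).
$$
*If $T\ge\log(1/\delta)\log\rho$, then*
$$
K_{\rm gap}^2=\Theta\left(\frac{\log(1/\delta)\,\log\rho}{\log\log\rho}\right).
$$

The proof is in Appendix A.3.

For the cumulative gap, the logarithms of $\rho$ and $1/\delta$ multiply. In particular, $K_{\rm gap}$ eventually exceeds $K_{\rm seq}$ as $\delta$ decreases. A worst-case regret bound therefore does not convert to a high-probability gap bound at a merely additive cost in $\log(1/\delta)$.

The lower bound also applies directly to the output of online-to-batch conversion. Let $\mathcal X=[0,\infty)$ and suppose $\hat x$ is the uniform average of the queries. On the instances of Proposition 2, the error guarantee implies $\sum_tx_t\le5RT/4$. This gives the cumulative gap guarantee with $K=9A$. Hence **every** method that outputs the average of its queries has error price $\Omega(K_{\rm gap})$, even if it is designed only for i.i.d. losses.

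## 5 The trade-off between error and cumulative gap

Call $(A,K)$ *attainable* if some learner meets both guarantees of Proposition 2. Repeating Algorithm 1 on successively finer grids interpolates between a single climb and bisection, and nearly matches that proposition.

**Theorem 3.** *Let $0<\delta\le1/8$ and $\Lambda=\log(1/\delta)$. Every attainable pair with $A\le\sqrt T/8$ satisfies*
$$
2+\frac{48AK}{\Lambda}\ge\rho^{1/(1+192A^2/\Lambda)}.
$$
*Conversely, for every integer $N\ge2$ and $m=\lceil\log_N\log_2\rho\rceil$, there is an attainable pair with*
$$
A=O\big(\sqrt{mN\log(m/\delta)}\big)\qquad\text{and}\qquad K=O(\rho^{1/N}A).
$$

The proof is in Appendix B.

For fixed $\delta$, the two statements identify the frontier $A^2\log K\asymp\log\rho$ whenever $(\log\rho)^{\Omega(1)}\le N\le\log\rho/\log\log\rho$. Taking $N=2$ gives $A^2=O(\log\log\rho\cdot\log\log\log\rho)$. The lower bound shows that any such doubly logarithmic price requires $K\ge\rho^{1/\mathrm{poly}(\log\log\rho)}$.

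## A Proofs for Section 4

### A.1 Proof of Proposition 1

Write $\Delta_t=g_t-\mathbb E[g_t\mid\text{past}]$. Let $k_*$ be the first stage with $R_{k_*}\ge4d_0$. If there is none, the claim about exits is trivial and the terms below involving $k_*$ are absent.

**No exit from stage $k_*$.** Condition on the start of run $j$ in this stage, and write $R=R_{k_*}$. Queried points satisfy $\|x_t-x_\star\|\le5R/4$. By the maximal Azuma–Hoeffding inequality, all partial sums of $\langle\Delta_t,x_\star-x_t\rangle$ in the run are at most $\frac54R\sqrt{2T_j\Lambda_j}$, except with probability $e^{-\Lambda_j}$.

On this event, convexity and the usual SGD recursion show that every iterate $x$ produced by the run satisfies
$$
\|x-x_\star\|^2\le d_0^2+\eta^2T_j+\tfrac52\eta R\sqrt{2T_j\Lambda_j}
\le R^2\Big(\frac1{16}+\frac1{64}+\frac{5\sqrt2}{16}\Big)<\frac9{16}R^2.
$$
Hence $\|x\|<R$. Since $\sum_je^{-\Lambda_j}=\delta/2$, stage $k_*$ is exited with probability at most $\delta/2$. Assume below that it is not.

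**Linearized regret.** Consider run $j$ of stage $k$. Its final, unqueried iterate $z$ has norm at most $R_k+\eta\le2R_k$. As in [1, Lemma 1],
$$
\sum_{t\in\text{run}}\langle g_t,x_t-x_\star\rangle
\le\frac{d_0^2-\|z-x_\star\|^2}{2\eta}+\frac{\eta T_j}2
\le\frac{d_0\|z\|}{\eta}+\frac{\eta T_j}2
\le16d_0\sqrt{T_j\Lambda_j}+\frac{R_k\sqrt{T_j}}{16}.
$$
Let $J_k$ index the last run of stage $k$. Since run lengths double, the sum over that stage is at most four times the bound for $j=J_k$.

If stage $k$ makes $\tau_k$ queries, then $T_{J_k}\le\tau_k+T_0$, and so $\Lambda_{J_k}\le\Lambda_0+\tau_k/T_0$. It follows that
$$
\sum_kT_{J_k}\le3B\qquad\text{and}\qquad\sum_k\Lambda_{J_k}\le2N\Lambda_0.
$$
Every stage but the last has $R_k<4d_0$. By Cauchy–Schwarz, the total linearized regret is $O(d_0\sqrt{NB\Lambda_0}+R_{\rm fin}\sqrt B)$.

**Cumulative gap.** By convexity, it remains to bound $\sum_t\langle\Delta_t,x_\star-x_t\rangle$. We apply Azuma–Hoeffding twice, each time with failure probability $\delta/4$. The stages with $R_k<4d_0$ contribute $O(d_0\sqrt{B\Lambda_0})$. Stage $k_*$ contributes $O(R_{k_*}\sqrt{B\Lambda_0})$, and contributes nothing unless $R_{\rm fin}=R_{k_*}$. ∎

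### A.2 Proof of Lemma 8

Let $\Lambda=\log(1/\delta)$ and $H=\mu TR/\delta$, so that $R/H\le\mu$. Consider i.i.d. losses $|x-a_t|$, where
$$
a_t=\begin{cases}R&\text{with probability }\mu,\\ Hz_t,\quad z_t\sim\pi_0,&\text{with probability }1-\mu.\end{cases}
$$
At a tie $x_t=a_t$, the oracle returns $-1$. Call the resulting law $Q$. The left and right derivatives of the mean loss at $R$ are $\mp\mu+(1-\mu)(1-e^{-R/H})$, so $x_\star=R$.

Let $\gamma_t=|a_t|-|x_t-a_t|$, $y_t=x_t/H$ and $W=\sum_t\gamma_t$. Let $G=\{W\ge\mu RT/4\}$, and let $E$ be the event in the lemma.

**The learner must gain.** By Lemma 1(4), applied to $\pi_0$, the point $R$ has mean gain at least $\mu R-R^2/(2H)\ge\mu R/2$. Its total gain is at least $\mu RT/2-R\sqrt{2T\Lambda}$, except with probability $\delta$. The regret guarantee and the choice of $\mu$ give $Q(G)\ge1-2\delta$.

**Its plays cannot be too large.** When $a_t=R$, we have $\gamma_t\le2R-|x_t|$, and so $e^{\gamma_t/(2H)}\le e^{R/H-\psi(y_t)}$. With Lemma 1(3), this gives
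$$
\mathbb E_Q[e^{\gamma_t/(2H)}\mid\text{past}]\le e^{-\psi(y_t)}\big(1+\mu(e^{R/H}-1)\big)\le e^{2\delta/T-\psi(y_t)}.
$$
Therefore $\mathbb E_Q\exp(W/(2H)+\sum_t\psi(y_t))\le e^{2\delta}$, and
$$
Q\Big(G,\ \sum_t\psi(y_t)>1+\Lambda\Big)\le\delta.
$$
When $\sum_t\psi(y_t)\le1+\Lambda\le1/\delta$, Lemma 2 gives $(\sum_tx_t^2)^{1/2}\le6H/\delta$. This is the upper inequality in $E$.

**Its plays cannot be too small.** Let $v=\delta R^2T/64$, and stop just before $\sum_tx_t^2$ would exceed $v$. Each gain has conditional mean at most $\mu|x_t|$ and conditional variance at most $x_t^2$. The conditional means of the stopped gains thus sum to at most $\mu\sqrt{Tv}\le\mu RT/8$. By Chebyshev's inequality,
$$
Q\Big(G,\ \sum_tx_t^2\le v\Big)\le\frac{v}{(\mu RT/8)^2}\le\delta.
$$
Combining the three steps gives $Q(G\cap E)\ge1-4\delta$.

**Change of measure.** Fix a play $x$. Let $\sigma=1$ if $x\le R$, and $\sigma=-1$ otherwise. By Lemma 1(2), weighting a Laplace round by $e^{\gamma/H}$ makes its sign exactly fair. On a round with target $R$, the sign is $\sigma$ and $\gamma\le R$. Thus, for each $s'\in\{\pm1\}$,
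$$
\mathbb E\big[e^{\gamma/H}\mathbf 1\{s=s'\}\big]\le\frac{1-\mu}2+\mu e^{R/H}\mathbf 1\{s'=\sigma\}\le e^{4\delta/T}\,\frac{1+\mu\sigma s'}2.
$$
Fixing the seed and a full sign sequence fixes every play, so these bounds multiply over the independent targets. Summing over the sign sequences in $E$ and integrating over the seed gives
$$
1-4\delta\le Q(G\cap E)\le\mathbb E_Q[e^{W/H}\mathbf 1_E]\le e^{4\delta}P_R(E).
$$
Hence $P_R(E)\ge1-8\delta$. ∎

### A.3 Proof of Theorem 2

**Upper bounds.** Run $\textsf{Climb}(4r,4\rho r,N,T,\delta)$ with $N=\lceil4\log\rho/\log\log\rho\rceil\le T$. On the event of Proposition 1, stage $N$ is not exited, so all $T$ queries are made. Moreover,
$$
R_{\rm fin}\le4d_0\rho^{1/N}\le4d_0(\log\rho)^{1/4}=O(d_0\sqrt N).
$$
Regret is at most linearized regret, so both squared prices are $O(N\log(1/\delta))$. The bound $K_{\rm iid}^2=O(\log\rho)$ follows from (1) with $\varepsilon=r\sqrt T$.

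**Lower bound for the cumulative gap.** If $K>\sqrt T/8$, the assumption on $T$ gives the claim. Otherwise, output the average query and apply Proposition 2 with $A=K$. For $k=K^2/\log(1/\delta)$, it yields
$$
(1+192k)\log(2+48k)\ge\log\rho.
$$
Hence $k=\Omega(\log\rho/\log\log\rho)$.

**Lower bound for regret.** Increasing $\delta$ only weakens the guarantee, so we may assume $\delta\ge1/\log\rho$. Let $\Lambda=\log(1/\delta)\le\log\log\rho$, and take $\nu,\mu$ from Lemma 8. We claim that
$$
\nu^2=\Omega(\Lambda\log\rho/\log\log\rho).\tag{4}
$$
This is immediate if $\nu^2\ge\frac14\log\rho$. Otherwise $\mu\le1/2$. Set $M=\nu^2/\delta^3\le(\log\rho)^4$ and $R_j=rM^j$ for $0\le j\le\lfloor\log_M\rho\rfloor$. Let $E_j$ be the event of Lemma 8 for $R_j$.

Since $\nu\ge8$ and $\delta\le1/64$, we have $6\nu/\delta^2\le M\sqrt\delta/8$, so the events are disjoint. On $E_j$, the number of queries above $MR_j$ is at most
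$$
\frac{36\nu^2T}{\delta^4M^2}=\frac{36\delta^2}{\mu^2}\le\frac1{12\mu^2}.
$$
Lemma 7, with failure probability $8\delta$, now gives $\nu^2\ge\frac{\Lambda}{24}\lfloor\log_M\rho\rfloor$. This proves (4). Since $\nu^2\le128(K^2+\Lambda)$ and $\rho$ is large, the same bound holds for $K^2$. ∎

## B Proof of Theorem 3

The lower bound is a rearrangement of Proposition 2.

For the upper bound, if $T<mN$ it suffices to play and output $0$. Otherwise, make up to $m$ passes of Algorithm 1, each with $N$ stages, budget $B=\lfloor T/m\rfloor$ and failure probability $\delta/m$. The first pass uses the interval $[4r,4\rho r]$. Proceed as follows.

* If a pass exhausts its budget in stage $k$, the next pass uses $[R_{k-1},R_k]$.
* If a pass exits stage $N$, stop and output the average query of the preceding pass (or $0$ if there is none).
* If pass $m$ exhausts its budget, output its average query.

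Play the output in any remaining rounds.

With probability at least $1-\delta$, Proposition 1 holds for every pass. We work on this event. The first pass does not exit stage $N$. By induction, every interval has lower endpoint at most $4d_0$. In pass $i$ the ratio between consecutive radii is $\rho^{1/N^i}$, so that pass has $R_{\rm fin}\le4d_0\rho^{1/N^i}$.

The pass whose average is returned has $R_{\rm fin}\le8d_0$. For pass $m$, this follows from $\rho^{1/N^m}\le2$. For an earlier pass, its final radius was exited by the next pass, and is therefore below $4d_0$. Proposition 1 and Jensen's inequality give the stated value of $A$.

The passes together have cumulative gap $O\big(d_0(\sqrt N+\rho^{1/N})\sqrt{mT\log(m/\delta)}\big)$. The remaining rounds add at most $Ad_0\sqrt T$. This gives the stated value of $K$. ∎

## C Additional discussion

### C.1 Richer feedback

Observing $\ell_t(x_t)$ as well does not help when losses may contain arbitrary additive constants. In our instances, $|\ell_t(x_t)-g_tx_t|$ is at most $|a_t|$ or $R$. Add to each loss an independent constant $c_t$, uniform on a sufficiently long interval. A subgradient-only learner can then simulate the value by $g_tx_t+c_t'$, where $c_t'$ is its own independent copy of $c_t$. The total variation error is arbitrarily small, so the lower bounds persist up to an arbitrarily small change in $\delta$.

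Our proofs do require that subgradients be observed only at the points played. They make no claim about learners that can query other points without incurring a loss.

### C.2 Remaining gaps

Theorem 1 leaves a factor $p^{o(1)}$ as the success probability tends to zero. Theorem 2 is proved only for $\delta\le1/64$. At the bisection end of Theorem 3, the upper bound on $A^2$ exceeds the lower bound of [2] by a factor $\log\log\log\rho$. We have not tried to optimize absolute constants.
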